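# Lifting Markov Chains with Approximate Invariance: From Diffusive to Ballistic Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apers, Ticozzi and Sarlette showed that a lifted Markov chain gives no speedup if it must preserve the target marginal from every hidden initial state. We ask how much of this invariance has to be given up for a given speedup. Say that a lift has *defect* $\delta$ if, whenever its marginal starts at the target, no node ever loses more than a fraction $\delta$ of its weight. On the path with $N$ nodes, the best mixing time has order $N^2$ for $\delta=0$ and order $N$ for $\delta=1$. We prove that for every $\delta$ in between, the optimal exponent lies strictly between 1 and 2. We also determine its behavior at both ends: it equals $2-\delta^{1+o(1)}$ as $\delta\to0$, and $1+(1-\delta)^{1+o(1)}$ as $\delta\to1$. Thus any fixed tolerance buys a polynomial speedup, while the full quadratic speedup requires that some node can be almost emptied. The lower bounds hold for lifts of any size, without symmetry or irreducibility assumptions.

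## I. Introduction

Adding hidden states to a Markov chain can make it mix much faster. The basic example is due to Diaconis, Holmes and Neal [1]: a walker on a path of $N$ nodes who remembers a direction mixes in order $N$ steps, instead of $N^2$. Chen, Lovász and Pak [2] developed this into a general theory of *lifts*.

Apers, Ticozzi and Sarlette [3], [4] identified a cost of the speedup. Suppose that the walker's position already has the target distribution, but its hidden state is arbitrary. If the position is required to keep that distribution, then the marginal evolves as an ordinary Markov chain and nothing is gained. Every useful lift can therefore be driven out of equilibrium by its own memory.

This paper asks *how far* out of equilibrium it must go. One might expect a small tolerance to permit only a constant-factor gain. One might equally expect it to permit the full quadratic gain, at the cost of a constant. On the path, both guesses are wrong. If each node may transiently lose a fraction $\delta$ of its weight, the optimal mixing time is $N^{\alpha}$, where asymptotically

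$$c\,\delta\le 2-\alpha\le C\delta\log^2\frac2\delta,\qquad \frac{c\,(1-\delta)}{\log^2\frac{2}{1-\delta}}\le\alpha-1\le C(1-\delta).$$

Sections II and III set up the problem and relate it to earlier work. Section IV constructs fast lifts by spreading the memory over all time scales. Section V proves the lower bounds, and shows by example that other graphs can behave differently. Section VI collects the results. Three elementary tools for the constructions are in the Appendix.

## II. Mixing Dynamics on the Path and their Lifts

Except in Example 2, the graph is the path on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and the target $\pi$ is uniform. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1.** A *lift* is a Markov chain $(Y_t)$, with transition matrix $A$, on a finite set $\hat{\mathcal V}$ equipped with a surjection $\mathfrak c:\hat{\mathcal V}\to\mathcal V$. At each step the position $X_t=\mathfrak c(Y_t)$ must stay put or cross an edge.

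A state $a$ lies *over* $v$ if $\mathfrak c(a)=v$, and $\mathbb P_a$ is the law of the chain started at $a$. For a distribution $x$ on $\hat{\mathcal V}$, we write $\bar x$ for its marginal on $\mathcal V$.

All lifts are required to mix: $\overline{A^tx}\to\pi$ for every $x$. The *mixing time* $\tau$ is the least integer such that $\|\overline{A^tx}-\pi\|_{TV}\le1/4$ for all $t\ge\tau$ and all $x$. In the notation of [3], this is $\tau_M(1/4)$ in scenario $(\mathsf{sMRE})$: the initialization is uncontrolled, only the marginal must converge, and neither irreducibility nor ergodic flows are imposed.

## III. Invariance Defect and Design Scenarios

### A. Approximate invariance of the target marginal

**Definition 2.** The *defect* of a lift is the least $\delta\in[0,1]$ such that, entrywise,

$$\overline{A^tx}\ge(1-\delta)\pi\qquad\text{for all }t\ge0\text{ and all }x\text{ with }\bar x=\pi .$$

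This is the largest separation distance from $\pi$ that can arise from a perfectly distributed initial position. It has a useful description in terms of

$$L_t(v,w)=\min_{a\text{ over }v}\mathbb P_a(X_t=w).$$

The worst $x$ places the weight of each $v$ on a minimizing state. So the defect is at most $\delta$ if and only if

$$\sum_{v}L_t(v,w)\ge1-\delta\qquad\text{for all }t,w.\tag{1}$$

**Problem 1.** Determine $\tau^*(N,\delta)$, the least mixing time of a lift of the path with defect at most $\delta$.

### B. The two extreme scenarios

The value $\delta=0$ is scenario $(\mathsf{si})$ of [3]. By [3, Theorem 1], the marginal then evolves by a fixed stochastic matrix on the original graph. The fastest Markov chains on the path need order $N^2$ steps [5], so $\tau^*(N,0)\asymp N^2$. The value $\delta=1$ imposes no constraint, and is scenario $(\mathsf{sI})$.

**Example 1 (the lift of [1]).** The states are $(v,\pm)$. The walker moves one step in its direction, or turns around if it faces an end of the path. It then reverses direction with probability $1/N$. From any state, the total variation distance to the uniform distribution on the $2N$ states is at most $(1-c)^{\lfloor t/4N\rfloor}$ at time $t$ [1, Theorem 1]. Hence $\tau^*(N,1)\asymp N$. As noted in [3] for the cycle, the defect is 1: if both neighbors of an interior node point away from it, that node is empty one step later. $\square$

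### C. Discussion of previous work

The closest result is Theorem 1 of [3], whose conclusion is strong lumpability in the sense of Kemeny and Snell [6]. The framework of [3], [4], and the conductance bound of [7], treat invariance as a property that either holds or fails. Robichon, Monthus and Krauth [8] study a different interpolation, tuning a two-copy lift of the path from reversible to nonreversible. To our knowledge, the only bounds previously available for $0<\delta<1$ were $cN\le\tau^*(N,\delta)\le CN^2$.

Several ingredients of our proofs are borrowed.

- The first construction is a bounded, nonlinear variant of the moving-average representation of fractional Brownian motion [9].
- The second construction uses Mandelbrot's random cutouts [10].
- Theorem 4 follows the classical idea of controlling the growth of a variance through the correlation of adjacent blocks; see [11] and its references. That idea does not suffice here, because even a Markov chain on the path can have strongly correlated increments. We supply a maximum principle, based on the summation by parts that underlies Siegmund duality [12].

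## IV. Acceleration of Mixing under Approximate Invariance

Both lifts are built from walks on the integers. A *driver* is a finite Markov chain whose transitions carry steps in $\{-1,0,1\}$. Let $Z_t$ be the sum of the first $t$ steps. The driver has *overlap* $\omega$ at time $t$ if there is an even measure $\nu$ on $\mathbb Z_{2N}$, of mass at least $\omega$, such that

$$\mathbb P(Z_t\equiv d)\ge\nu(d)\qquad\text{for all }d\text{ and all initial states}.$$

If $\nu$ is constant, then it also works at all later times, by the Markov property applied to the last $t$ steps. By Lemma 2 in the Appendix, a driver with overlap $1-\delta$ at all times yields a lift with defect at most $\delta$. That lift mixes at least as fast as $Z_t$ modulo $2N$.

### A. Scenarios where a small defect gives a polynomial speedup

**Theorem 1.** *For $0<\delta\le1$, we have $\tau^*(N,\delta)\le C\delta^{-8}N^{2-c\delta}$.*

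*Proof.* At each dyadic time scale, the walker weakly repeats its recent noise. This multiplies its spread by $1+\varepsilon$ per scale, while the initial memory can shift it by only an $O(\varepsilon)$ fraction of that spread.

*Step 1: a real-valued walk.* Let $0<\varepsilon\le1/10$, and let $J$ be the least integer with $\varepsilon(\sqrt2(1+\varepsilon))^J\ge2N$. Since $\log_2(1+\varepsilon)\ge\varepsilon$, we have $2^J\le8\varepsilon^{-2}N^{2-2\varepsilon}$.

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussians. Let $(\xi_n)_{n\le0}$, the *past*, be arbitrary real numbers. Put $b_0=1$ and $b_j=\varepsilon(1+\varepsilon)^{j-1}$ for $j\ge1$, so that $\sum_{j\le k}b_j=(1+\varepsilon)^k$. Define

$$G_j(n)=2^{-j/2}\sum_{i=0}^{2^j-1}\xi_{n-i},\qquad \tilde Z_n-\tilde Z_{n-1}=\frac12\sum_{j=0}^Jb_j2^{-j/2}\sin G_j(n).$$

These increments lie in $[-1,1]$. Fix $1\le t\le2^J$, and set $k=\lfloor\log_2t\rfloor$ and $\sigma=(1+\varepsilon)^k\sqrt t$. Summing geometric series on either side of $j=k$ gives

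$$\sum_{j\ge1}b_j2^{-j/2}\min(t,2^j)\le C\varepsilon\sigma.\tag{2}$$

*Step 2: a common density.* Assume $\varepsilon\sigma\ge1$. We claim that there is an even function $q_t\ge0$, with $\int q_t\ge1-C\varepsilon$, such that the law of $\tilde Z_t$ dominates $q_t(y)\,dy$ for every past and every $|\tilde Z_0|\le\varepsilon\sigma$.

For $1\le i\le t$ write $\xi_i=g/\sqrt t+\zeta_i$, where $g=t^{-1/2}\sum_{i=1}^t\xi_i$ is a standard Gaussian independent of $\zeta$. Decompose

$$\tilde Z_t=\tilde Z_0+F+D,$$

where $F=F(g,\zeta)$ collects the terms with $n\ge2^j$. Only $D$ depends on the past. It has at most $\min(t,2^j)$ terms at each level $j\ge1$, and $|\partial_gG_j(n)|\le1$. So (2) gives $|D|+|\partial_gD|\le C\varepsilon\sigma$.

Next,

$$\partial_gF=\frac1{2\sqrt t}\sum_{j\le k}b_j\sum_{n=2^j}^t\cos G_j(n).$$

Each $G_j(n)$ in this sum is a standard Gaussian. Hence $\mathbb E\,\partial_gF=c_*\sigma+O(\varepsilon\sigma)$, with $c_*=e^{-1/2}/2$. Terms of the inner sum are independent when their indices differ by at least $2^j$, so that sum has variance at most $2^{j+1}t$. It follows that the standard deviation of $\partial_gF$ is at most

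$$\sum_{j\le k}b_j2^{j/2}\le1+C\varepsilon\sigma\le C\varepsilon\sigma .$$

Differentiating once more gives the same bound for $|\partial_g^2F|$.

For fixed $\zeta$, let $\Phi(g)=(\tilde Z_t-F(0,\zeta))/(c_*\sigma)$. The estimates above show that $|\Phi(0)|\le\kappa$ and $|\Phi'(g)-1|\le\kappa(1+|g|)$, where

$$\kappa=\kappa(\zeta)=C\varepsilon+\left|\frac{\partial_gF(0,\zeta)}{c_*\sigma}-1\right|.$$

Since $|\partial_gF(0,\zeta)-\partial_gF(g,\zeta)|\le C\varepsilon\sigma|g|$, we have $\mathbb E\kappa\le C\varepsilon$. Neither $\kappa$ nor $F(0,\zeta)$ depends on the past or on $\tilde Z_0$. Applying Lemma 4 and averaging over $\zeta$ therefore gives a common lower density of mass at least $1-C\varepsilon$. The family of laws is closed under reflection, so we may average this density with its reflection. This proves the claim.

*Step 3: a finite driver.* Round each $\xi_n$ to the grid $\{i/Q:|i|\le Q^2\}$, and round each increment toward zero to a multiple of $1/Q$. The driver stores the last $2^J$ rounded noises and the offset $\tilde Z_n-\lfloor\tilde Z_n+\frac12\rfloor$. Its step is the change in $\lfloor\tilde Z_n+\frac12\rfloor$.

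The sine is Lipschitz, so the rounding error up to time $2^J$ tends to zero in probability as $Q\to\infty$, uniformly in the initial state. Thus, when $\varepsilon\sigma\ge1$ and $i$ is an integer with $|i|+\frac12\le\varepsilon\sigma$,

$$\mathbb P(Z_t+i=d)\ge\int_{d-1/2}^{d+1/2}q_t-o(1).$$

Only finitely many $t,i,d$ matter. For large $Q$, the case $i=0$ gives overlap $1-C\varepsilon$ for $m_0\le t\le2^J$, where $m_0=\lceil\varepsilon^{-2}\rceil$. At $t=2^J$ we have $\varepsilon\sigma\ge2N$. Averaging over $0\le i<2N$ then gives a *constant* minorant on $\mathbb Z_{2N}$ of mass $1-C\varepsilon$. So the overlap is $1-C\varepsilon$ at all times $t\ge m_0$.

*Step 4: short times.* Pad the driver as in Lemma 3, with $\theta=(\varepsilon/m_0)^2\ge\varepsilon^6/4$. The overlap is now $1-C\varepsilon$ at all times, and the lazy steps ensure convergence to the uniform distribution.

For $t\ge32\cdot2^J/\theta$, Chebyshev's inequality shows that the original driver has made at least $2^J$ steps with probability at least $7/8$. The law of $Z_t$ modulo $2N$ then dominates $\frac78(1-C\varepsilon)$ times the uniform law. Taking $\varepsilon=c\delta$ gives defect at most $\delta$ and $\tau\le C\varepsilon^{-8}N^{2-2\varepsilon}$. $\blacksquare$

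### B. Scenarios where lifting allows for nearly linear mixing time

**Theorem 2.** *For $0<\eta\le1$, we have $\tau^*(N,1-\eta)\le C\eta^{-1}N^{1+C\eta}$.*

*Proof.* We arrange that, at every time scale, a new random velocity overrides the old memory with a small probability.

*Step 1: the driver.* Let $0<p\le p_0$, where $p_0\le1/4$ is a small constant. Let $\Lambda=\lceil(256N)^{1/(1-p)}\rceil$ and $Q=(2\Lambda+1)!$. At each time $n\ge1$, create a *job* with a label $U_n$ and a lifetime $\ell_n$, all independent. The label is uniform on $\{0,\frac1Q,\dots,\frac{Q-1}Q\}$. The lifetime lies in $\{0,\dots,\Lambda\}$, with

$$\mathbb P(\ell_n\ge i)=p/i\qquad(1\le i\le\Lambda).$$

Job $n$ is alive at times $n,\dots,n+\ell_n-1$. The youngest living job makes the step; if there is none, the walker stays put.

A job's total displacement after its own $m$-th step is $\lfloor(2m+1)U_n\rfloor-m$. This is uniform on $\{-m,\dots,m\}$ and has increments in $\{-1,0,1\}$. The driver stores the lifetimes, labels and step counts of the last $\Lambda$ jobs. Jobs present in the initial state are called *old*.

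Let $B_n(k)$ count the $i\in\{0,\dots,k-1\}$ for which none of the jobs $n+1,\dots,n+i$ is alive at time $n+i$. This is the number of steps job $n$ makes in its first $k$ units of life. The index $i$ is counted with probability $u_i=\prod_{l=1}^i(1-p/l)$. Two indices $i\le i'$ are both counted with probability $u_iu_{i'-i}$. Hence, for $k\le\Lambda$,

$$\mathbb EB_n(k)=r_k:=\sum_{i<k}u_i,\qquad \mathbb EB_n(k)^2\le2r_k^2,\qquad \mathbb P\big(B_n(k)\ge\tfrac12r_k\big)\ge\tfrac18,\tag{3}$$

the last by the Paley–Zygmund inequality. Induction gives $r_k=ku_k/(1-p)$, so $r_{k+1}/r_k=1+(1-p)/k\ge(1+1/k)^{1-p}$. Consequently,

$$k/t\le r_k/r_t\le(k/t)^{1-p}\quad(k\le t),\qquad r_t\ge t^{1-p}.\tag{4}$$

*Step 2: overlap.* Fix $1\le t\le\Lambda$, a small constant $\gamma$, and $n\le\lceil\gamma t\rceil$. Condition on $\ell_n\ge t$, an event of probability $p/t$. Job $n$ then makes $m=B_n(t-n+1)$ steps by time $t$. By (3), (4) and Markov's inequality,

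$$r_t/4\le m\le64r_t$$

with probability at least $1/8-1/64$. We exclude three further events.

1. *Some job $1\le i<n$ has $\ell_i\ge t$.* This has probability at most $p$.

2. *Old jobs make more than $r_t/16$ steps by time $t$.* They can move only before time $n$, and only when no new job is alive. Their expected number of steps is at most $r_{n-1}\le\sqrt\gamma\,r_t$. So the probability is at most $16\sqrt\gamma$.

3. *The new jobs other than $n$ have total displacement above $r_t/16$ in absolute value.* Given the lifetimes, their displacements are independent and centered. Job $i$ makes at most $B_i(\ell_i\wedge t)$ steps. This count is nonincreasing in $\ell_n$, so the conditioning can only lower it. The mean square is therefore at most
$$2t\,\mathbb E\,r_{\ell\wedge t}^2\le2t^{-1/2}r_t^2\,\mathbb E(\ell\wedge t)^{3/2}\le6p\,r_t^2 .$$
Here we used (4) and $\mathbb E(\ell\wedge t)^{3/2}\le\frac32p\sum_{i\le t}i^{-1/2}$. The probability is at most $1536p$.

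For small $\gamma$ and $p_0$, the remaining good event has conditional probability at least $1/16$. It does not involve $U_n$, and the good events for different $n$ are disjoint.

On the good event, job $n$ contributes a uniform element of $\{-m,\dots,m\}$, while all other jobs together contribute at most $r_t/8$ in absolute value. Summing over $n$ gives

$$\mathbb P(Z_t=d)\ge\frac{\gamma p}{16\cdot129\,r_t}\qquad(|d|\le r_t/8).$$

So the overlap is $cp$ for $t\le\Lambda$. Since $r_\Lambda\ge256N$, each residue modulo $2N$ has at least $r_\Lambda/(32N)$ representatives with $|d|\le r_\Lambda/8$. Thus there is a constant minorant of mass $cp$ at time $\Lambda$, and the overlap is $cp$ at all times.

*Step 3: mixing.* Divide time into blocks of length $2\Lambda$. Call a block successful if its first half creates a job of lifetime $\Lambda$ that makes at least $r_\Lambda/2\ge128N$ steps. By (3), applied to the first job of that lifetime, the blocks succeed independently with probability at least $p/16$.

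Modulo $2N$, the displacement of such a job dominates $7/8$ of the uniform law. Given the lifetimes, different jobs have independent displacements. So the distance to uniform at time $t$ is at most $(1-cp)^{\lfloor t/2\Lambda\rfloor}$, and

$$\tau\le C\Lambda/p\le Cp^{-1}N^{1+2p}.$$

Take $p=C\eta$. If this exceeds $p_0$, then $\eta$ is bounded below by a constant, and the lazy random walk already satisfies the theorem. $\blacksquare$

## V. Results on Lower Bounds

### A. Round trips

Fix any lift and one of its stationary distributions, whose marginal is necessarily $\pi$. Let $\mathbb M$ denote $N$ times the probability, or expectation, for the two-sided stationary chain. Each node then has $\mathbb M$-mass one at each time.

Let $H_w=\min\{t\ge0:X_t=w\}$. For $\lambda>0$, let $T$ be an independent time with $\mathbb P(T\ge t)=e^{-\lambda t}$ for $t=0,1,\dots$. Define

$$h_\lambda(v,w)=\max_{a\text{ over }v}\mathbb E_ae^{-\lambda H_w}=\max_{a\text{ over }v}\mathbb P_a(H_w\le T),$$

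$$d_\lambda(v,w)=-\log\big(h_\lambda(v,w)\,h_\lambda(w,v)\big).$$

The walker cannot skip nodes. The strong Markov property and Jensen's inequality give, respectively,

$$h_\lambda(v,w)\le h_\lambda(v,y)h_\lambda(y,w)\ \text{ for }y\text{ between }v\text{ and }w,\qquad d_{\lambda/K}\ge d_\lambda/K\ \text{ for }K\ge1.\tag{5}$$

In particular, $d_\lambda$ is superadditive along the path. Call a positive integer $r$ a *range* for $\lambda$ if $d_\lambda(v,w)\ge8$ whenever $|v-w|\ge r$. The integer $N$ is always a range.

**Lemma 1.** *Let $r$ be a range for $\lambda$.*

*(a) If $\lambda\tau\le1$, then $r\ge N/3$.*

*(b) For every node $y$, we have $\mathbb M(H_y\le T)\le12r$.*

*Proof.* (a) Let $v=\lceil N/3\rceil$ and $w=N+1-v$. From any state, each of the events $X_\tau\le v$ and $X_\tau\ge w$ has probability at least $1/12$. So $d_\lambda(v,w)\le2\log(12e)<8$, and $r>w-v\ge(N-1)/3$.

(b) Let $\ell=\max_y\mathbb M(H_y\le T)$, and take nodes $v$ and $w=v+r$. Let $U$ count the passages from $\{\le v\}$ to $\{\ge w\}$ during $[0,T]$, and let $D$ count the reverse passages.

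Let $f$ equal 0 up to $v$, equal 1 from $w$ on, and be linear in between. Then $U-D$ differs from $f(X_T)-f(X_0)$ by at most $\mathbf 1_{v<X_0<w}+\mathbf 1_{v<X_T<w}$. Stationarity gives $|\mathbb MU-\mathbb MD|\le2(r-1)$.

One of $h_\lambda(v,w)$ and $h_\lambda(w,v)$ is at most $e^{-4}$. The corresponding count is at least $k$ on a set of mass at most $\ell e^{-4k}$, so its integral is at most $\ell/4$. Thus both $\mathbb MU$ and $\mathbb MD$ are at most $\ell/4+2(r-1)$.

A walker that reaches $y$ from a given side either starts within distance $r-1$ of $y$ or makes such a passage. Hence $\ell\le1+2\big(3(r-1)+\ell/4\big)$, which gives $\ell\le12r$. $\blacksquare$

### B. Scenarios where no node may be emptied

**Theorem 3.** *For $0<\eta\le1$, we have $\tau^*(N,1-\eta)\ge c\,\eta^2N^{1+c\eta/\log^2(2/\eta)}$.*

*Proof.* By (1), part of the motion from a typical node is common to all its hidden states. That part must delay either the walkers heading right or those heading left. We show that this loss recurs at every scale. Put

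$$n=\lceil\log(2/\eta)\rceil,\quad m=\lceil2000n/\eta\rceil,\quad M=2n(m+2),\quad\gamma=\frac{\eta}{64n}.$$

*Claim: if $r$ is a range for $\lambda\le2$, then $Mr$ is a range for $\lambda/(M(1+\gamma))$.*

Let $\mu=\lambda/2$, $t=\lceil2/\mu\rceil$ and $S=2nr$. Then $2\le\mu t\le3$. By (5), $2r$ is a range for $\mu$. For $w=v+S$, it also gives $d_\lambda(v,w)\ge16n$ and $d_\mu(v,w)\ge8n$. We improve the last bound using

$$p^-(v)=\sum_{y\le v}L_t(v,y),\qquad p^+(v)=\sum_{y\ge v}L_t(v,y).$$

Let $a$ attain $h=h_\mu(v,w)$. Let $E=\{X_t\le v,\ H_w>t\}$ and $p=\mathbb P_a(E)$. A trip to $w$ and back within time $t$ has probability at most $e^{\mu t-8n}\le\eta/100$. So $p\ge p^-(v)-\eta/100$.

On $E$ the whole crossing remains to be done at time $t$, so

$$\mathbb E_a[e^{-\mu H_w};E]\le pe^{-\mu t}h\le ph/4 .$$

The Cauchy–Schwarz inequality on the complement of $E$ now gives

$$(1-p/4)^2h^2\le(1-p)\,\mathbb E_ae^{-2\mu H_w}\le(1-p)\,h_\lambda(v,w).$$

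Therefore $h^2\le e^{-p/2}h_\lambda(v,w)$. Together with the mirror-image bound, this yields

$$d_\mu(v,v+S)\ge8n+\tfrac14\big(p^-(v)+p^+(v+S)-\eta/50\big).\tag{6}$$

Now consider nodes $z$ and $z+Mr=z+(m+2)S$, and let $I=\{z+S,\dots,z+(m+1)S-1\}$. A walker entering $I$ must visit one of its two end nodes. By (1), and by Lemma 1(b) for $\mu$,

$$\sum_{v\in I}\big(p^-(v)+p^+(v)\big)\ge\sum_{v,y\in I}L_t(v,y)\ge\eta|I|-\mathbb M(X_0\notin I,\ X_t\in I)\ge\eta mS-48e^3r .$$

So for some offset $0\le o<S$, the nodes $v_j=z+o+jS$ satisfy $\sum_{j=1}^m\big(p^-(v_j)+p^+(v_j)\big)\ge\eta m-500$. Summing (6) over $v=v_0,\dots,v_m$ gives

$$d_\mu(z,z+Mr)\ge8n(m+2)-133n+0.24\,\eta m\ge4M(1+\gamma).$$

The claim follows from (5) with $K=M(1+\gamma)/2$.

Since the walker's speed is at most one, $2$ is a range for $\lambda=2$. By induction, $2M^k$ is a range for $2(M(1+\gamma))^{-k}$. Write $1+\gamma=M^\beta$, and take the least $k$ with $M^{k(1+\beta)}\ge2\tau$. Lemma 1(a) gives $N\le6M^k$. Hence

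$$\tau\ge\tfrac12\big(N/6M\big)^{1+\beta}\ge\frac{N^{1+\beta}}{144M}.$$

Finally, $M\le C\eta^{-2}$ and $\beta\ge c\eta/\log^2(2/\eta)$. $\blacksquare$

### C. Scenarios where lifting remains nearly diffusive

**Theorem 4.** *For $0<\delta\le1$, we have $\tau^*(N,\delta)\ge cN^{2-C\delta\log^2(2/\delta)}$.*

*Proof.* We introduce a stationary quantity that dominates the squared range. A maximum principle then shows that it grows almost linearly with $\mathbb ET$. By enlarging $C$, we may assume that $\delta$ is below a small constant.

Fix $\lambda$, and let $r$ be its least range. Define

$$R(a,w)=\mathbb P_a(X_T=w),\qquad\bar R(v,w)=\mathbb M(X_0=v,\ X_T=w),$$

$$L(v,w)=\mathbb E\,L_T(v,w),\qquad\epsilon(v)=1-\sum_wL(v,w).$$

The laws $\bar R(v,\cdot)$ and $R(a,\cdot)$, for $a$ over $v$, all dominate $L(v,\cdot)$. So any two of them differ by at most $\epsilon(v)$ on any set. The nonnegative matrix $\bar R-L$ has row sums $\epsilon(v)$, and by (1) its column sums are at most $\delta$. Hence, for any sets of nodes $I,I'$,

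$$\sum_{v\in I}\epsilon(v)\le\delta|I'|+\mathbb M(X_0\in I,\ X_T\notin I').\tag{7}$$

*Step 1: exponential tails.* Let $\rho=145r$, $w=v+\rho$ and $I=\{v+1,\dots,w-r\}$. A walker from $y\in I$ that visits $w$ by time $T$ either ends outside $I$ or makes a round trip between $w-r$ and $w$. Thus

$$h_\lambda(v,w)\le h_\lambda(y,w)\le\bar R(y,I^c)+\epsilon(y)+e^{-8}.$$

Lemma 1(b) gives $\mathbb M(X_0\in I,\ X_T\notin I)\le24r$. Averaging over the $144r$ nodes of $I$ and using (7), we get $h_\lambda(v,w)\le\frac13+\delta+e^{-8}\le e^{-1}$. The same holds in the other direction. So by (5),

$$h_\lambda(v,w)\le e^{1-|v-w|/\rho}\qquad\text{for all }v,w.\tag{8}$$

Put $W=\lceil4\rho\log(1/\delta)\rceil$. For any interval $I$, take $I'$ to be its $W$-neighborhood. Then (7) and (8) give

$$\sum_{v\in I}\epsilon(v)\le2\delta(|I|+W).\tag{9}$$

*Step 2: a quantity that dominates $r^2$.* For $0\le z\le N$, let

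$$s(z)=\mathbb M\big[(X_0-X_T)\mathbf 1_{X_T\le z}\big],\qquad S=\max_zs(z).$$

By stationarity, $(X_T-z)\mathbf 1_{X_T\le z}$ and $(X_0-z)\mathbf 1_{X_0\le z}$ have the same integral. Therefore

$$s(z)=\mathbb M\big[\,|X_0-z|\,;\ \text{exactly one of }X_0,X_T\text{ is}\le z\,\big]\ge0.\tag{10}$$

We claim that

$$r^2\le C(1+S).\tag{11}$$

We may assume $r\ge100$. By minimality of $r$ and (5), there is an interval $I$ of $r$ nodes with $h_\lambda(v,y)>e^{-8}$ for all $v,y\in I$. By (9), $\sum_{v\in I}\epsilon(v)\le Cr\delta\log(1/\delta)$. So some $y$ in the middle third of $I$ has $\epsilon(y)\le1/3$. Then $L(y,\cdot)$ gives mass at least $1/3$ to $\{\ge y\}$ or to $\{\le y\}$.

In the first case, each $v\in I$ has a state over it that reaches $y$ and then ends in $\{\ge y\}$ with probability at least $e^{-8}/3$. Hence $\bar R(v,\{\ge y\})\ge e^{-8}/3-\epsilon(v)$. By (10),

$$s(y-1)\ge\sum_{v\in I,\ v<y}(y-1-v)\big(e^{-8}/3-\epsilon(v)\big)\ge\big(c-C\delta\log(1/\delta)\big)r^2.$$

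In the second case, use $s(y)$ and the nodes to the right of $y$. For small $\delta$ this proves (11).

*Step 3: the maximum principle.* Parametrize $T$ by its mean $u=1/(e^\lambda-1)$, and let $T'$ be an independent copy. For bounded $F$, differentiating the geometric weights gives

$$u\frac{d}{du}\mathbb EF(T)=\mathbb EF(T+T')-\mathbb EF(T).$$

Put $\Delta=X_{-T'}-X_0$, so that $\mathbb M[\Delta\mathbf 1_{X_0\le z}]=s(z)$. Applying the identity with the time interval $[-T',T]$, we obtain

$$u\frac{d}{du}s(z)=s(z)+\Gamma,\qquad\Gamma=\mathbb M\big[\Delta(\mathbf 1_{X_T\le z}-\mathbf 1_{X_0\le z})\big].\tag{12}$$

Suppose that $s(z)=S$. Let $g(a)$ be the probability that the walker started at $a$ is, at time $T$, on the opposite side of the cut between $z$ and $z+1$. By the Markov property at time 0,

$$\Gamma=\mathbb M[\Delta\,g(Y_0);X_0>z]-\mathbb M[\Delta\,g(Y_0);X_0\le z].$$

Let $\beta(v)=\max_{a\text{ over }v}g(a)$, with $\beta(0)=\beta(N+1)=0$. A walker crossing the cut visits all intermediate nodes, and $T$ is memoryless. So on each side, $\beta$ is nonincreasing with the distance from the cut.

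Replace $g(Y_0)$ by $\beta(X_0)$ in the expression for $\Gamma$. Since $\mathbb M[\Delta;X_0=v]=s(v)-s(v-1)$, summation by parts turns the result into

$$\sum_{v>z}\big(\beta(v)-\beta(v+1)\big)\big(s(v)-S\big)+\sum_{v\le z}\big(\beta(v)-\beta(v-1)\big)\big(s(v-1)-S\big)\le0 .$$

It remains to bound the error of this replacement. For $a$ over $v$ we have $0\le\beta(v)-g(a)\le\min(\epsilon(v),\beta(v))$. Therefore

$$\Gamma\le W\sum_v\min\big(\epsilon(v),\beta(v)\big)+\mathbb M\big[|\Delta|\,\beta(X_0);|\Delta|>W\big].$$

By (8), $\beta(v)\le e^{1-|v-z|/\rho}$. Use this for $|v-z|>W$, and (9) for the other nodes. The first term is then at most $C\delta W^2$.

In the second term, use $|\Delta|\mathbf 1_{|\Delta|>W}\le8\rho\,\delta\,e^{3|\Delta|/8\rho}$ and $\beta(X_0)\le e^{1-|X_0-z|/2\rho}$. The integrand is at most

$$C\rho\,\delta\;e^{-|X_{-T'}-z|/2\rho}\;e^{7|\Delta|/8\rho}.$$

By (8), the last factor has conditional mean at most $C$ given $X_{-T'}$. Summing over the values of $X_{-T'}$ bounds the second term by $C\delta\rho^2$. With (11), we conclude that

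$$\Gamma\le\kappa(1+S),\qquad\kappa=C\delta\log^2(1/\delta).$$

*Step 4: integration.* The function $S(u)$ is a maximum of finitely many smooth functions. By (12) and Step 3, it satisfies $uS'\le(1+\kappa)(1+S)$ almost everywhere. At $u=1$, (10) gives $S\le\mathbb E\,T(T+1)=4$. Hence $1+S(u)\le5u^{1+\kappa}$ for $u\ge1$.

Take $u=\tau$, so that $\lambda\tau\le1$. Lemma 1(a) and (11) give $N^2\le C\tau^{1+\kappa}$, and so $\tau\ge cN^{2-2\kappa}$. $\blacksquare$

### D. The role of the graph

On a general graph and target, a small defect can already give the full quadratic speedup.

**Example 2 (light cut vertices).** Fix $0<\delta\le1/16$ and $n\ge8$. The graph has *heavy* nodes $(i,\pm)$ for $1\le i\le n$, and *hubs* $0,\dots,n$. Hub $i$ is adjacent to those of $(i,\pm)$ and $(i+1,\pm)$ that exist.

Each heavy node $b$ is a single lifted state, with an associated transit state $b'$. The transit state lies over hub $i$ if $b=(i,+)$, and over hub $i-1$ if $b=(i,-)$. From $b$, move to $b'$ with probability $\delta$, and otherwise stay. From $b'$, make the move that the chain of Example 1 would make from $b$. The stationary distribution $\hat\pi$ has weights proportional to 1 on each $b$ and $\delta$ on each $b'$. Let the target $\pi$ be its marginal.

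Any $x$ with $\bar x=\pi$ agrees with $\hat\pi$ on the heavy nodes. So $Ax\ge(1-\delta)\hat\pi$, and this inequality persists at later times. The defect is thus at most $\delta$.

The times spent in transit are independent of the moves of the chain of Example 1. At each time $t\ge1$, the walker is in transit with probability at most $\delta$, and the hubs have $\pi$-mass at most $\delta$. Since a move takes $1+1/\delta$ steps on average, $\tau\le Cn/\delta$.

In contrast, a lift of defect 0 has the marginals of a Markov chain on the graph [3, Theorem 1]. For such a chain, the commute time between consecutive hubs is at least the mean return time to a hub, which is at least $n/\delta$. Commute times add across cut vertices. So the commute time between hubs $\lceil n/3\rceil$ and $n-\lceil n/3\rceil$ is at least $cn^2/\delta$. It is also at most $C\tau$, because the nodes beyond either hub have mass above $0.3$. Hence $\tau\ge cn^2/\delta$. $\square$

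## VI. Summary and Perspective

Table I lists the bounds on $\tau^*(N,\delta)$.

| Allowed defect | Lower bound | Upper bound | Source |
|---|---|---|---|
| $0$, scenario $(\mathsf{si})$ | $cN^2$ | $CN^2$ | [3], [5] |
| $\delta$ | $cN^{2-C\delta\log^2(2/\delta)}$ | $C\delta^{-8}N^{2-c\delta}$ | Theorems 4, 1 |
| $1-\eta$ | $c\eta^2N^{1+c\eta/\log^2(2/\eta)}$ | $C\eta^{-1}N^{1+C\eta}$ | Theorems 3, 2 |
| $1$, scenario $(\mathsf{sI})$ | $cN$ | $CN$ | diameter, [1] |

*Table I.*

For fixed $0<\delta<1$, every limit point $\alpha$ of $\log\tau^*(N,\delta)/\log N$ thus satisfies the inequalities of the Introduction. In particular, $1<\alpha<2$.

Because the constants are absolute, the theorems also locate the onset of acceleration. If $\delta\le1/(\log N\,(\log\log N)^2)$, then $\tau^*(N,\delta)\ge cN^2$. If $\delta\ge C\log\log N/\log N$, then $\tau^*(N,\delta)=o(N^2)$. On the path, the no-speedup theorem of [3] therefore survives up to a defect of $(\log N)^{-1+o(1)}$, and no further.

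We have not shown that the exponent converges as $N\to\infty$, and a squared logarithm separates the bounds at each end. Our lifts on the path also have at least exponentially many states. It remains open how much memory the same exponents require, and which other graphs show a gradual transition like that of the path.

## Appendix

### A. Folding a driver onto the path

We fold a cycle of length $2N$ onto the path, as in [1].

**Lemma 2.** *Suppose that a driver has overlap $1-\delta$ at all times, and that $Z_t$ modulo $2N$ converges to uniform from every state. Then the path has a lift with defect at most $\delta$ whose worst-case distance to $\pi$, at each time, is at most that of $Z_t$ modulo $2N$ to uniform.*

*Proof.* A lifted state consists of a driver state and a point $z\in\mathbb Z_{2N}$, which is moved by the driver's steps. It lies over the unique $v\in\mathcal V$ with $z\equiv v$ or $z\equiv1-v$. This projection respects locality and sends the uniform law to $\pi$, which proves the statement about distances.

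Since $\nu$ is even, both choices of $z$ over $v$ give

$$L_t(v,w)\ge\nu(w-v)+\nu(w+v-1).$$

As $v$ runs over $\mathcal V$, these arguments cover $\mathbb Z_{2N}$ exactly once. So (1) holds. $\blacksquare$

### B. Padding a driver

**Lemma 3.** *Suppose that a driver has overlap $\omega$ at all times $t\ge m_0$. At each time, with probability $\theta$, let it make one transition. Otherwise keep its state, and make an independent step $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The new driver has overlap $\omega-2m_0\sqrt\theta$ at all times.*

*Proof.* Let $\psi_n$ be the law of the sum of $n$ lazy steps. It is even and unimodal, with $\psi_n(0)=4^{-n}\binom{2n}n\le(n+1)^{-1/2}$. Condition on the number $m$ of transitions of the original driver by time $t\ge1$.

If $m\ge m_0$, convolve its minorant with $\psi_{t-m}$. If $m<m_0$, it has moved by at most $m$, so $d\mapsto\psi_{t-m}(|d|+m)$ is an even minorant on $\mathbb Z$. The missing mass is at most

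$$2m(t-m+1)^{-1/2}\le2m_0\sqrt{m/t},$$

because $m(t-m+1)\ge t$ for $1\le m\le t$. Reduce modulo $2N$ and average over $m$, using $\mathbb E\sqrt{m/t}\le\sqrt\theta$. $\blacksquare$

### C. Perturbed Gaussians

**Lemma 4.** *Let $g$ be a standard Gaussian, with density $\varphi$. Let $\Phi$ be continuously differentiable, with $|\Phi(0)|\le\kappa$ and $|\Phi'(x)-1|\le\kappa(1+|x|)$. Then the law of $\Phi(g)$ dominates*

$$\varphi(y)\big(1-6\kappa(1+|y|)^3\big)_+\,dy,$$

*a measure of mass at least $1-C\kappa$.*

*Proof.* Fix $y$ with $6\kappa(1+|y|)^3<1$. For $|x-y|\le1$,

$$|\Phi(x)-x|\le\kappa(1+|x|)^2\le4\kappa(1+|y|)^2<1 .$$

So $\Phi(x)=y$ for some $x$ with $|x-y|\le4\kappa(1+|y|)^2$. At this point $|\Phi'(x)-1|\le2\kappa(1+|y|)<1$. By change of variables, the density at $y$ is at least

$$\frac{\varphi(x)}{\Phi'(x)}\ge\varphi(y)\big(1-|x-y|(1+|y|)\big)\big(1-2\kappa(1+|y|)\big)\ge\varphi(y)\big(1-6\kappa(1+|y|)^3\big).\qquad\blacksquare$$
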